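# Minimax Width of Reachable Sets for Matérn Dynamics and the Limits of Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prajapat et al. build reachable sets from Gaussian process (GP) posterior samples in order to exploit the time-invariance of the model error, which sequential propagation ignores. We determine how much time-invariance can gain, as a rate in the number $D$ of data points. The unknown is a scalar function of $d\ge2$ features in a Matérn-$\nu$ RKHS ball with $\nu>1$, observed on a grid with Gaussian noise. We study a benchmark system that keeps moving for unit time, with at least $D^{1/(2\nu+d)}$ steps, and whose input reaches the features through $r$ integrators. For $r\ge1$, the minimax width of a reachable set valid for all inputs has exact order $D^{-(\nu+1/2)/(2\nu+d+1/r)}$. For $r=0$, it has order $(\log D/D)^{(\nu+1/2)/(2\nu+d+1)}$. One GP model with a rescaled prior attains these rates, also for general Lipschitz systems whose predicted paths are equally regular. Sequential propagation cannot beat $D^{-\nu/(2\nu+d)}$ on the benchmark, so time-invariance is worth a polynomial factor. Standard posterior sampling obtains none of this gain there if it is certified by a uniformly close sample. With the published sample size, its set is polynomially wider than the best sequential one, and the width diverges as $D\to\infty$ if $d>2\nu+1$.

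*Keywords:* Gaussian processes, reachability, sampling-based algorithms, minimax lower bounds, relative degree

## 1 Introduction

Safe control with a learned model rests on a reachable set, which must contain the true state for whichever input the controller selects. Its width is the margin that the controller gives up. Gaussian process (GP) regression is a standard way to quantify the model error, and GP-based predictive controllers differ mainly in how they carry this error through the dynamics.

Robust schemes such as [2] propagate it *sequentially*. They let the unknown function take any value in a confidence band at every step, although the same function acts at all steps. Prajapat et al. [1] retain this time-invariance by simulating $N$ posterior samples. They take $N$ so large that one sample is uniformly $\epsilon$-close to the truth, and propagate only $\epsilon$ sequentially. The same certificate has since been used in safe reinforcement learning [3]. These results prove containment, but do not compare the width with the best that the data allow. Recent lower bounds for sampling-based reachability [4] concern a different resource, the number of endpoint samples.

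In statistics, averaging along *one* curve is known to save one dimension in the estimation rate. This was shown for integral curves of noisy vector fields [5] (see also [7]) and, with minimax bounds, for integrals over submanifolds [6]. A controller, however, chooses among an infinite-dimensional family of curves after seeing the data. The closest work on such families is [8], which finds the threshold for *detecting* an anomalous band around a Hölder curve, up to logarithms. We borrow from it the idea that the entropy of the curves at the width of the band sets the price of searching.

In this work, we find the optimal width up to constants and locate both existing approaches relative to it. All results concern Matérn kernels, noisy data and finely sampled moving trajectories, as specified in Section 2. All lower bounds hold on one benchmark system.

**Minimax width.** We prove matching upper and lower bounds whose exponent depends on the relative degree $r$ between the input and the GP features. The lower bound covers every method and every deterministic design. It also limits the suboptimality of any open-loop plan. (Section 3)

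**Sequential propagation.** Propagating any valid confidence band loses a polynomial factor. (Section 4)

**Sampling-based reachable set.** No choice of $(\epsilon,N)$ that yields a uniformly close posterior sample beats the sequential rate. For $r\le1$, no valid choice does, however it is certified. (Section 5)

The table lists the widths on the benchmark for $r\ge1$, with $\bar h=D^{-1/(2\nu+d)}$.

| Method | Width | $\nu=\frac32$, $d=3$, $r=2$ |
|---|---|---|
| Posterior samples, sample size of [1] | $\gtrsim\bar h^{\nu-(d-1)/2}$ | $D^{-1/12}$ |
| Posterior samples, one uniformly close | $\gtrsim\bar h^{\nu}$ | $D^{-1/4}$ |
| Best sequential propagation | $\bar h^{\nu}$, up to $\sqrt{\log D}$ | $D^{-1/4}$ |
| Posterior samples, best valid $(\epsilon,N)$ | $\asymp\bar h^{\nu+1/2-1/(2r)}$ | $D^{-7/24}$ |
| Best possible method | $\asymp D^{-\frac{\nu+1/2}{2\nu+d+1/r}}$ | $D^{-4/13}$ |

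*Notation:* Constants $c,C>0$ may change from line to line. They depend only on the parameters $d,\kappa,\lambda,B_g,r,A,\delta$ introduced below, and never on $D$ or the horizon $H$. The same holds for the constants in $\gtrsim$ and $\asymp$. All statements are for sufficiently large $D$, and $o(1)$ refers to $D\to\infty$. A *functional* is a finite linear combination of point evaluations.

## 2 Problem statement

We consider a system sampled with step $\Delta=1/H$,
$$x_{k+1}=x_k+\Delta\big[F(x_k,u_k)+B\big(g^\star(\pi(x_k,u_k))+w_k\big)\big],\qquad 0\le k<H.\tag{1}$$
The map $F$, the unit vector $B$ and the feature map $\pi$ into $\mathcal Z=[0,1]^d$, $d\ge2$, are known. The function $g^\star:\mathcal Z\to\mathbb R$ is unknown. This is the model of [1] with $f=x+\Delta F$ and $B_d=\Delta B$.

**Assumption 1 (Regularity).** The kernel $\kappa$ is a Matérn kernel of smoothness $\nu>1$, and the RKHS norm of $g^\star$ satisfies $\|g^\star\|_\kappa\le B_g$. The map $F^\star=F+B\,g^\star\circ\pi$ is $L$-Lipschitz in $x$, and $|w_k|\le\bar w$.

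The norm $\|\cdot\|_\kappa$ is equivalent to the Sobolev norm of $H^s(\mathcal Z)$ with $s=\nu+d/2$ [9].

**Assumption 2 (Data and horizon).** We observe $y_i=g^\star(\zeta_i)+\xi_i$ for $i=1,\dots,D$, with independent $\xi_i\sim\mathcal N(0,\lambda^2)$ and $\lambda>0$. The sites $\zeta_i$ are the centres of a partition of $\mathcal Z$ into $D$ equal cubes. The horizon satisfies $H\ge1/\bar h$, where $\bar h:=D^{-1/(2\nu+d)}$.

Both assumptions are in force throughout. We write $\sigma_D:=\bar h^\nu$.

**Gaussian process.** For a resolution $h\in[\bar h,1]$, set $T:=Dh^{2\nu+d}\ge1$ and
$$\|v\|_h^2:=\|v\|_\kappa^2+\frac1{\lambda^2T}\sum_{i=1}^Dv(\zeta_i)^2,\qquad\|\Lambda\|_h:=\sup_{\|v\|_h\le1}\Lambda v .$$
Let $\Pi_h$ be the posterior for the prior $\mathcal{GP}(0,\kappa/T)$ and noise variance $\lambda^2$, and let $\mu_h$ be its mean. Scaling a prior to tune its rate is a standard device [11]. The posterior used in [1] is $\Pi_{\bar h}$, for which $T=1$.

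The covariance of $\Pi_h$ has squared RKHS norm $T\|\cdot\|_h^2$ [10, Appendix B]. Hence $g\sim\Pi_h$ satisfies, for every functional $\Lambda$,
$$\operatorname{Var}(\Lambda g)=\|\Lambda\|_h^2/T.\tag{2}$$
The mean minimizes $\|v\|_\kappa^2+(\lambda^2T)^{-1}\sum_i(v(\zeta_i)-y_i)^2$. Its normal equations give, for every $v$ in the RKHS,
$$\langle\mu_h-g^\star,v\rangle_h=\frac1{\lambda^2T}\sum_i\xi_iv(\zeta_i)-\langle g^\star,v\rangle_\kappa .\tag{3}$$

**Definition 1 (Admissible paths).** Fix $A\ge2$ and an integer $r\ge0$. The set $\Gamma_r$ consists of the sequences $z=(z_0,\dots,z_{H-1})$ in $\mathcal Z$ with two properties:

- $\Delta\cdot\#\{k:z_k\in Q\}\le Aa$ for every axis-parallel cube $Q$ of side $a\ge\Delta$;
- all $r$-th forward differences of $z$ are bounded by $A\Delta^r$ in each coordinate.

The first property says that the path keeps moving. The second is void for $r=0$, which covers features that depend directly on the input.

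**Benchmark.** A vehicle advances at unit speed, steers its lateral position $q\in\mathbb R^{d-1}$, and accumulates the effect of an unknown field:
$$p_{k+1}=p_k+\Delta,\qquad q^{(j)}_{k+1}=q^{(j)}_k+\Delta q^{(j+1)}_k\quad(0\le j<r),\qquad\omega_{k+1}=\omega_k+\Delta g^\star(p_k,q_k).$$
Here $q=q^{(0)}$, the input is $q^{(r)}=u\in[-1,1]^{d-1}$, and $p_0=\omega_0=0$. The map $\pi$ clips $(p,q)$ to $\mathcal Z$. Since $\nu>1$, Assumption 1 holds on the whole RKHS ball with one constant $L$ and $\bar w=0$.

A *plan* is a choice of initial lateral state and inputs that keeps $q_k\in[0,1]^{d-1}$ for $k<H$. We identify it with the sequence $q$. Its feature path lies in $\Gamma_r$, and its only uncertain final coordinate is
$$\omega_H=J_q(g^\star),\qquad J_q(v):=\Delta\sum_{k<H}v(k\Delta,q_k).$$

**Objective.** Fix $\delta\in(0,1/4]$. A *method* maps the data, possibly at random, to a set $\mathcal R(q)\subseteq\mathbb R$ for each plan. It is *valid* if
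$$\Pr\big(J_q(g^\star)\in\mathcal R(q)\text{ for all plans }q\big)\ge1-\delta\qquad\text{whenever }\|g^\star\|_\kappa\le B_g .$$
The sets of [1] are valid in this sense, because their good event does not involve the input. We seek the smallest possible *width* $W:=\sup_q\operatorname{diam}\mathcal R(q)$.

## 3 Minimax width of reachable sets

> *How narrow can a reachable set be if it must hold for every input?*

The answer is expressed through
$$E_0(h):=h^{-1}\log(e/h),\qquad E_r(h):=h^{-1/r}\quad(r\ge1).$$
Let $h_r\in[\bar h,1]$ be the unique solution of $Dh^{2\nu+d}=E_r(h)$, and set $\rho_r:=h_r^{\nu+1/2}$. Note that $h_r\to0$ as $D\to\infty$.

### 3.1 Upper bound

We replace the supremum norm by a seminorm that sees only accumulated errors:
$$\Lambda_{z,k}v:=\Delta\sum_{j<k}v(z_j),\qquad\|v\|_{\Gamma_r}:=\sup_{z\in\Gamma_r,\ 0\le k\le H}|\Lambda_{z,k}v| .$$
Let $\mathcal Q_h$ be the partition of $\mathcal Z$ into $\lfloor1/h\rfloor^d$ equal cubes, called cells. Their side lies in $[h,2h]$.

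**Lemma 1.** For $h\in[\bar h,1]$ and every $v$ in the RKHS,
$$\sum_{Q\in\mathcal Q_h}\Big(\sup_Q|v|+h\sup_Q\|\nabla v\|\Big)^2\le Ch^{2\nu}\|v\|_h^2 .$$

A function with $\|v\|_h\le1$ can therefore have size $h^\nu$ in only boundedly many cells. A moving path crosses at least $c/h$ cells, which gains a factor $\sqrt h$. The next lemma makes this precise and accounts for the choice of the path.

**Lemma 2.** Let $h\in[\bar h,1]$. Then $\|\Lambda_{z,k}\|_h\le Ch^{\nu+1/2}$ for all $z\in\Gamma_r$ and $k\le H$. Moreover, let $G$ be a continuous centred Gaussian field with $\operatorname{Var}(\Lambda G)\le\|\Lambda\|_h^2/T$ for all functionals $\Lambda$. For each $t\ge0$, with probability at least $1-e^{-t}$,
$$\|G\|_{\Gamma_r}\le Ch^{\nu+1/2}\sqrt{(E_r(h)+t)/T}.$$

Both lemmas are proved in Appendix A.

**Theorem 1 (Reachable set).** Let $h\in[\bar h,1]$ and $N\ge1$. Let $g^0=\mu_h$, and draw $g^1,\dots,g^N$ from $\Pi_h$. With probability at least $1-\delta$,
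$$\max_{0\le n\le N}\|g^n-g^\star\|_{\Gamma_r}\le\rho:=Ch^{\nu+1/2}\Big(1+\sqrt{(E_r(h)+\log N)/T}\Big).\tag{4}$$
On this event, the following holds for every system (1), initial state, input sequence and disturbance sequence. Let $x^n_k$ be the noise-free prediction with $g^n$ in place of $g^\star$. If its feature path lies in $\Gamma_r$, then
$$\|x_k-x_k^n\|\le e^L(\rho+\bar w)\qquad\text{for all }k\le H.$$

*Proof.* We split the error into bias and noise, as is usual for fixed designs [12]. Given a functional $\Lambda$, let $v_\Lambda$ be its Riesz representer for $\langle\cdot,\cdot\rangle_h$, so that $\|v_\Lambda\|_h=\|\Lambda\|_h$. Inserting $v_\Lambda$ in (3) gives
$$|\Lambda(\mathbb E\mu_h-g^\star)|\le B_g\|\Lambda\|_h,\qquad\operatorname{Var}(\Lambda\mu_h)=\frac1{\lambda^2T^2}\sum_iv_\Lambda(\zeta_i)^2\le\frac{\|\Lambda\|_h^2}T.\tag{5}$$
The first part of Lemma 2 now gives $\|\mathbb E\mu_h-g^\star\|_{\Gamma_r}\le Ch^{\nu+1/2}$. By (5) and (2), the second part applies to $\mu_h-\mathbb E\mu_h$ and to each $g^n-\mu_h$. Taking $t=\log((N+1)/\delta)$ and a union bound proves (4).

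Let $z^n$ be the predicted feature path. Summing the two recursions yields
$$x^n_k-x_k=\Delta\sum_{j<k}\big[F^\star(x^n_j,u_j)-F^\star(x_j,u_j)\big]+B\,\Lambda_{z^n,k}(g^n-g^\star)-\Delta B\sum_{j<k}w_j .$$
Thus $\|x^n_k-x_k\|\le\Delta L\sum_{j<k}\|x^n_j-x_j\|+\rho+\bar w$. The discrete Grönwall inequality bounds this by $(1+\Delta L)^k(\rho+\bar w)\le e^L(\rho+\bar w)$. ∎

The condition $z^n\in\Gamma_r$ concerns the prediction, so it can be checked before the input is applied.

### 3.2 Lower bound

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(\frac14,\frac34)$ and equals one on $[\frac38,\frac58]$. For a box $P=\prod_l[a_l,b_l]\subset\mathbb R^d$, define
$$\psi_P(z):=\prod_l\chi\Big(\frac{z_l-a_l}{b_l-a_l}\Big).$$

**Lemma 3.** Let $P_1,\dots,P_M$ be boxes with disjoint interiors, common volume $V$, and all sides at least $h\in[\bar h,1]$. Write $v_\beta=\sum_j\beta_j\psi_{P_j}$.

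1. $\|v_\beta\|_\kappa^2\le CVh^{-2\nu-d}\|\beta\|^2$.
2. There is $b=c\,(DV)^{-1/2}$ with $\|b\,v_\beta\|_{\bar h}\le\|\beta\|$ for all $\beta$.
3. Given the data, a sample from $\Pi_{\bar h}$ has, on any finite set, the law of $b\sum_j\gamma_j\psi_{P_j}+G'$. Here the $\gamma_j$ are independent standard normal variables, independent of $G'$.

The proof is in Appendix A. We use these bumps to build a road with several lanes.

**Lanes.** For small $h\ge\bar h$, let
$$m=\lfloor c_0h^{-1/\max(r,1)}\rfloor,\qquad K=2\ \text{ if }r\ge1,\qquad K=\lfloor1/h\rfloor\ \text{ if }r=0,$$
where $c_0\le1/8$ is a small constant. Then $m\le H/8$, $1/m\ge h$ and $m\log K\asymp E_r(h)$.

Split $[0,1]$ into equal segments $I_1,\dots,I_m$. Take a row of adjacent cubes $S_1,\dots,S_K\subseteq[0,1]^{d-1}$ of side $h$, with centres $o_1,\dots,o_K$. Put $\psi_{j,i}=\psi_{I_j\times S_i}$.

Let $\tilde\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[\frac14,\frac34]$. For $\theta\in\{1,\dots,K\}^m$, let $q^\theta$ consist of the values at the times $k\Delta$ of the curve
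$$t\mapsto o_1+\sum_{j=1}^m\tilde\chi(mt-j+1)\,(o_{\theta_j}-o_1).$$
This curve stays in the row of cubes. For $r\ge1$, its $r$-th derivative is at most $Cm^rh\le1$ once $c_0$ is small. Hence $q^\theta$ is a plan, and it follows lane $\theta_j$ on the middle half of $I_j$.

Set $t_j=\Delta\sum_{k<H}\chi(mk\Delta-j+1)$. For every plan $q$,
$$t_j\ge\frac1{8m},\qquad J_{q^\theta}(\psi_{j,i})=t_j\mathbf 1\{i=\theta_j\},\qquad\sum_{i=1}^KJ_q(\psi_{j,i})\le t_j.\tag{6}$$
The first inequality holds because at least $H/(4m)-1\ge H/(8m)$ terms of $t_j$ equal one. The last holds because the lanes are disjoint.

**Theorem 2 (Lower bound).** Consider the benchmark, and allow the sites $\zeta_i$ to be arbitrary deterministic points of $\mathcal Z$.

1. For every rule that selects a plan $\hat q$ from the data, there is $g^\star$ with $\|g^\star\|_\kappa\le B_g$ such that $\sup_qJ_q(g^\star)-J_{\hat q}(g^\star)\ge c\rho_r$ with probability at least $3/4$.
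2. For every valid method, there is such a $g^\star$ for which $W\ge c\rho_r$ with probability at least $1/2$.

*Proof.* Use the lanes with $h=h_r$. At least $c/(Kh^{d-1})$ rows with disjoint interiors fit into $[0,1]^{d-1}$. Choose one whose interior contains the lateral coordinates of at most $CDKh^{d-1}$ sites. Define
$$g_\theta=a\sum_{j=1}^m\psi_{j,\theta_j},\qquad a=c_1h^{\nu+1/2}.$$
Lemma 3(1) does not involve the sites. With $V=h^{d-1}/m$, it gives $\|g_\theta\|_\kappa\le Cc_1\le B_g$ for small $c_1$.

Let $\mathbb P$ be the joint law of a uniform $\theta$ and data generated by $g_\theta$. Let $\mathbb Q$ be the law in which the data are generated by the zero function instead. At a site $\zeta$ over the chosen row, $\mathbb E_\theta\,g_\theta(\zeta)^2\le a^2/K$, and $g_\theta$ vanishes at the other sites. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{2\lambda^2}\sum_i\mathbb E_\theta\,g_\theta(\zeta_i)^2\le Ca^2Dh^{d-1}=Cc_1^2E_r(h)\le Cc_1^2\,m\log K .$$

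Given $\hat q$, let $\hat\theta_j$ maximize $J_{\hat q}(\psi_{j,i})$ over $i$. Let $\mathcal E$ be the event that $\hat\theta$ and $\theta$ differ in at most $m/8$ positions. Under $\mathbb Q$ they are independent, so
$$\mathbb Q(\mathcal E)\le K^{-m}\sum_{l\le m/8}\binom mlK^l\le K^{-7m/8}\,2^{5m/8}\le K^{-m/4}.$$
Fano's inequality, in the form $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$, gives $\mathbb P(\mathcal E)\le1/4$ for small $c_1$ and large $D$. Fix a $\theta$ under which $\mathcal E$ has probability at most $1/4$.

If $\hat\theta_j\ne\theta_j$, then (6) implies $J_{\hat q}(\psi_{j,\theta_j})\le t_j/2$. Outside $\mathcal E$, it follows that
$$J_{q^\theta}(g_\theta)-J_{\hat q}(g_\theta)\ge a\cdot\frac m8\cdot\frac1{16m}=\frac a{128}.\tag{7}$$
This proves the first claim.

For the second, let $\hat q$ maximize $\inf\mathcal R(q)$ over the finitely many lane plans. When all sets contain the truth,
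$$J_{q^\theta}(g_\theta)\le\inf\mathcal R(q^\theta)+W\le\inf\mathcal R(\hat q)+W\le J_{\hat q}(g_\theta)+W .$$
Together with (7), this gives $W\ge a/128$ with probability at least $3/4-\delta\ge1/2$. ∎

### 3.3 Minimax rates

**Corollary 1.** On the benchmark with grid data, the minimax width of a valid method and the minimax suboptimality of a plan both have order
$$\rho_r=D^{-\frac{\nu+1/2}{2\nu+d+1/r}}\quad(r\ge1),\qquad\rho_0\asymp\Big(\frac{\log D}D\Big)^{\frac{\nu+1/2}{2\nu+d+1}}.$$

*Proof.* For $h=h_r$ we have $T=E_r(h)$. By (4), the sets $\mathcal R(q)=J_q(\mu_{h_r})+[-C\rho_r,C\rho_r]$ are valid. On the same event, a maximizer of $J_q(\mu_{h_r})$ is $2C\rho_r$-optimal. Theorem 2 gives both converses, and the formulas follow by solving for $h_r$. ∎

**Remark 1.** For a single plan fixed in advance, (5) and the first part of Lemma 2 give width $C\bar h^{\nu+1/2}$. This is the formal limit $r\to\infty$, and it has the form of the single-curve rates in [5, 6]. The term $1/r$ is the price of choosing the input after seeing the data.

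## 4 Sequential propagation

Consider a data-dependent band $\underline g\le\overline g$. Suppose that at each point, and for each $g^\star$ in the RKHS ball, it contains $g^\star$ with probability at least $1-\delta$. We call a method *sequential* if $\mathcal R(q)$ contains every endpoint obtained by choosing any value from such a band at each step. This includes exact propagation, with no over-approximation of sets.

**Theorem 3.** On the benchmark, every sequential method satisfies $\mathbb E\operatorname{diam}\mathcal R(q)\ge c\sigma_D$ for every plan $q$ and every $g^\star$ with $\|g^\star\|_\kappa\le B_g/2$.

*Proof.* We use the two-point argument for confidence intervals [13]. Fix $z\in\mathcal Z$, and let $P$ be the cube of side $\bar h$ centred at $z$. Let $v=c_1b\,\psi_P$, with $b\asymp\sigma_D$ from Lemma 3(2). Then $\|v\|_{\bar h}\le c_1$.

For small $c_1$, the function $g^\star+v$ lies in the RKHS ball. The data laws under $g^\star$ and $g^\star+v$ have divergence at most $c_1^2/2$, and hence total variation distance at most $1/4$. Under $g^\star$, the band thus contains both $g^\star(z)$ and $g^\star(z)+c_1b$ with probability at least $1-2\delta-1/4\ge1/4$.

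It follows that $\mathbb E[\overline g(z)-\underline g(z)]\ge c\sigma_D$ for every $z$. Since $\operatorname{diam}\mathcal R(q)\ge J_q(\overline g-\underline g)$, the claim follows. ∎

The bound is sharp up to $\sqrt{\log D}$. By (5), the estimate (12) in the appendix and Markov's inequality, the band $\mu_{\bar h}\pm C\sigma_D\sqrt{\log D}$ contains $g^\star$ everywhere with probability at least $1-\delta$.

Since $\frac{\nu+1/2}{2\nu+d+1}>\frac\nu{2\nu+d}$, the minimax width $\rho_r$ is polynomially smaller than $\sigma_D$ for every $r\ge0$. This confirms the premise of [1] that sequential propagation is inherently conservative.

## 5 Sampling-based reachable set

The method of [1] draws independent samples $g^1,\dots,g^N$ from $\Pi_{\bar h}$. On the benchmark, the $\omega$-coordinate of its final set is
$$\mathcal R(q)=\bigcup_{n=1}^N\big[J_q(g^n)-\varepsilon_H,\ J_q(g^n)+\varepsilon_H\big],\qquad\varepsilon_H=\epsilon\Delta\sum_{i<H}(1+\Delta L)^i\ge\epsilon .\tag{8}$$
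The sample size prescribed by [1, Theorem 1] is
$$N\ge\frac{\log(\delta/2)}{\log\big(1-e^{-(C_D+\phi(\epsilon))}\big)}.\tag{9}$$
Here $\phi\ge0$ is the small ball exponent on $\mathcal Z$. We use only one property of the data-dependent constant $C_D$: with probability at least $1-\delta/2$, it satisfies $C_D\ge\frac12\|\mu_{\bar h}-g^\star\|_{\bar h}^2$ [1, Lemma 2]. Below, $\epsilon$ and $N$ may depend on the data.

### 5.1 The cost of a uniformly close sample

Additional samples reduce $\epsilon$, but they also spread the trajectories further apart. Once $\epsilon$ falls below a small multiple of $\sigma_D$, the second effect dominates.

**Theorem 4.** Consider the sets (8) on the benchmark, for any $g^\star$ in the RKHS ball.

1. Fix the data. Suppose that, with probability at least $1/2$, some sample satisfies $\|g^n-g^\star\|_\infty\le\epsilon$. Then $W\ge c\sigma_D$ with probability $1-o(1)$. If in addition $\epsilon\le c\sigma_D$, then with probability $1-o(1)$,
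$$W\ge c\,\sigma_D\,\bar h^{-(d-1)/2}=c\,D^{\frac{d-1-2\nu}{2(2\nu+d)}}.\tag{10}$$
2. If $N$ satisfies (9), then for every $\epsilon>0$ the bound (10) holds with probability at least $1-\delta/2-o(1)$.

*Proof.* We first show that $\log N\ge c\bar h^{-d}$ implies (10). Let $S$ be a lateral cube of side $\bar h$, and let $q$ be the straight plan through its centre. Apply Lemma 3(3) to the single box $P=[0,1]\times S$, for which $b\asymp\bar h^{\nu+1/2}$ and $J_q(\psi_P)\ge1/8$.

Given the data, the $J_q(g^n)$ are therefore independent, identically distributed Gaussians with standard deviation at least $c\bar h^{\nu+1/2}$. With probability $1-o(1)$, their range is at least $c\bar h^{\nu+1/2}\sqrt{\log N}$. This gives (10).

For the rest of the proof, apply Lemma 3 to the $M\asymp\bar h^{-d}$ cells of $\mathcal Q_{\bar h}$, for which $b\asymp\sigma_D$.

*Claim 1.* Conditionally on $G'$, the values of a sample at the cell centres are independent Gaussians with standard deviation $b$. Hence
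$$\Pr(\|g^n-g^\star\|_\infty\le\epsilon)\le(\epsilon/b)^M .$$
If $\epsilon\le b/e$, a union bound gives $N\ge e^M/2$, and (10) follows. Otherwise $W\ge2\epsilon\ge c\sigma_D$.

*Claim 2.* Let $Z_Q=b\sum_i\xi_i\psi_Q(\zeta_i)$ for each cell $Q$. These are independent centred Gaussians. Their variances are at least $c$, because $\psi_Q=1$ at $cD\bar h^d$ or more sites. Insert $b\,v_\beta$ with $\beta=Z/\|Z\|$ in (3). By Lemma 3(2),
$$\|\mu_{\bar h}-g^\star\|_{\bar h}\ge\lambda^{-2}\|Z\|-B_g,$$
and the right-hand side is at least $c\sqrt M$ with probability $1-o(1)$.

Thus $C_D\ge cM$ with probability at least $1-\delta/2-o(1)$. Since $-\log(1-x)\le2x$ on $[0,1/2]$ and $\log(2/\delta)\ge2$, condition (9) then gives $N\ge e^{C_D}$. Again (10) follows. ∎

### 5.2 The best possible calibration

One could keep the sets (8) and justify them by another argument. The best width obtainable in this way has order
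$$\bar\rho_r:=\bar h^{\nu+1/2}\sqrt{E_r(\bar h)} .$$

**Theorem 5.** On the benchmark, every valid method of the form (8) satisfies $W\ge c\bar\rho_r$ with probability at least $1-\delta-o(1)$, for every $g^\star$ in the RKHS ball. Conversely, $N=1$ and $\epsilon=C\bar\rho_r$ give a valid method with $W\le C\bar\rho_r$.

*Proof.* The converse follows from (4) with $h=\bar h$, together with $\epsilon\le\varepsilon_H\le e^L\epsilon$.

For the lower bound, note that $W\ge\sup_q|J_q(g^1-g^\star)|$ whenever all sets contain the truth. Fix the data and use the lanes with $h=\bar h$. Lemma 3(3) applies with $b\asymp\sqrt m\,\bar h^{\nu+1/2}$. By (6), jointly over all $\theta$,
$$J_{q^\theta}(g^1-g^\star)\overset{\text{law}}=X_\theta+X'_\theta,\qquad X_\theta=b\sum_jt_j\gamma_{j,\theta_j},$$
with $X'$ independent of $X$.

Anderson's inequality [14] states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Conditioning on $X'$, it therefore suffices to bound $\max_\theta|X_\theta|$ from below.

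Let $R_j=\max_i\gamma_{j,i}-\min_i\gamma_{j,i}$. The lanes can be chosen separately in each segment, so
$$\max_\theta|X_\theta|\ge\tfrac12\big(\max_\theta X_\theta-\min_\theta X_\theta\big)\ge\frac b{16m}\sum_{j=1}^mR_j .$$
The $R_j$ are independent, with mean at least $c\sqrt{\log K}$. Their variance is at most $2$, by the Gaussian Poincaré inequality. Since $m\to\infty$, Chebyshev's inequality gives $\max_\theta|X_\theta|\ge cb\sqrt{\log K}\ge c\bar\rho_r$ with probability $1-o(1)$. ∎

We have $\bar\rho_0\asymp\sigma_D\sqrt{\log D}$ and $\bar\rho_1=\sigma_D$. So if the input enters the features directly, or through one integrator, the standard posterior gives no polynomial gain over sequential propagation.

For $r\ge2$, the width $\bar\rho_r$ lies polynomially between $\rho_r$ and $\sigma_D$. Sampling from $\Pi_{h_r}$ instead reaches the optimal rate whenever $\log N\le E_r(h_r)$, by Theorem 1.

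**Remark 2 (Scope).** These results do not contradict the containment theorem of [1]. They also do not describe its experiments, which use a squared exponential kernel, nearly noise-free data and an ellipsoidal baseline. Our bounds are rates in $D$ with unoptimized constants, and Theorem 1 retains the factor $e^L$. Some motion is necessary for the gain: if a path rests at one point, its endpoint is a point value of $g^\star$, and the argument of Theorem 3 applies to every method.

## 6 Conclusion

For Matérn dynamics learned from noisy grid data, time-invariance of the model error reduces the achievable width along moving trajectories by a polynomial factor. We determined the resulting rate up to constants, including its dependence on the relative degree. On the benchmark, a pool of standard posterior samples that contains a uniformly close member does not realize this gain, whereas one suitably regularized model does. Adaptive data collection, analytic kernels and a recursively feasible controller with the optimal tightening are not covered here.

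## A Proofs of the lemmas

*Proof of Lemma 1.* We follow the usual proof of sampling inequalities [15], keeping track of each cell. Rescale a cell to the unit cube, and let $\mathcal P$ be the space of polynomials of degree less than $s$.

The Bramble–Hilbert lemma, valid for integer and fractional $s$ [16], provides $\varpi\in\mathcal P$ with $\|v-\varpi\|_{H^s}\le C|v|_{H^s}$, where $|\cdot|_{H^s}$ is the top-order seminorm. Since $s>1+d/2$, Sobolev embedding gives $\|v-\varpi\|_{C^1}\le C|v|_{H^s}$.

The rescaled sites form a regular grid with spacing at most $D^{-1/d}/\bar h$, which tends to zero. Let $|\cdot|_{\rm av}$ be the root mean square over these sites. It converges to the $L^2$ norm uniformly on the unit sphere of the finite-dimensional space $\mathcal P$. Hence $\|\varpi\|_{C^1}\le C|\varpi|_{\rm av}$, and the triangle inequality gives
$$\|v\|_{C^1}\le C\big(|v|_{H^s}+|v|_{\rm av}\big).$$

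After undoing the scaling, the summand of cell $Q$ is at most
$$C\Big(h^{2\nu}|v|^2_{H^s(Q)}+\frac1{Dh^d}\sum_{\zeta_i\in Q}v(\zeta_i)^2\Big).$$
Sum over the cells, using $\sum_Q|v|^2_{H^s(Q)}\le|v|^2_{H^s(\mathcal Z)}\le C\|v\|_\kappa^2$ and $(Dh^d)^{-1}=h^{2\nu}/T$. ∎

*Proof of Lemma 2.* Let $\|v\|_h\le1$ and $a_Q=\sup_Q|v|+h\sup_Q\|\nabla v\|$. By Lemma 1, $\sum_Qa_Q^2\le Ch^{2\nu}$. Assign each point of $\mathcal Z$ to one cell containing it.

For $z\in\Gamma_r$ and $k'\le k$, let $\tau_Q$ be $\Delta$ times the number of $j\in[k',k)$ with $z_j$ assigned to $Q$. Since $h\ge\Delta$, Definition 1 gives $\tau_Q\le2Ah$, and therefore $\sum_Q\tau_Q^2\le2Ah\Delta(k-k')$. By Cauchy–Schwarz,
$$|(\Lambda_{z,k}-\Lambda_{z,k'})v|\le\sum_Q\tau_Qa_Q\le Ch^{\nu+1/2}\sqrt{\Delta(k-k')}.$$
Taking $k'=0$ proves the first claim.

Next let $z'\in\Gamma_r$ satisfy $\|z-z'\|_\infty\le h$. The segment from $z_j$ to $z_j'$ lies in the at most $3^d$ cells that touch the cell of $z_j$. So $|v(z_j)-v(z_j')|$ is at most $C\|z-z'\|_\infty/h$ times the sum of $a_Q$ over those cells. The same Cauchy–Schwarz step applies. Using the first claim when $\|z-z'\|_\infty>h$, we obtain for all $z,z'\in\Gamma_r$
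$$\|\Lambda_{z,k}-\Lambda_{z',k'}\|_h\le Ch^{\nu+1/2}\Big(\min\{1,\|z-z'\|_\infty/h\}+\sqrt{\Delta|k-k'|}\Big).\tag{11}$$

We now show that $\mathbb E\|G\|_{\Gamma_r}\le Ch^{\nu+1/2}\sqrt{E_r(h)/T}$. We use Dudley's inequality [14], which bounds the expected oscillation of a centred Gaussian process by a constant times the integral of the square root of its metric entropy.

*Case $r\ge1$.* By Favard's theorem [17], values at spacing $\Delta$ with $r$-th differences at most $A\Delta^r$ have an interpolant whose $r$-th derivative is at most $C$. The constant does not depend on the number of nodes. The values lie in $[0,1]$, so comparison with the interpolating polynomial at $r$ well-separated nodes bounds the lower derivatives too.

Functions with $r$ bounded derivatives on an interval have entropy at most $C\eta^{-1/r}$ at radius $\eta$ in the supremum norm [18]. The same therefore holds for $\Gamma_r$.

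By (11), the process $(z,k)\mapsto\sqrt T\,h^{-\nu-1/2}\Lambda_{z,k}G$ has diameter at most $C$ in its canonical metric. It vanishes at $k=0$. Its entropy at radius $\eta$ is at most $C(\eta h)^{-1/r}+\log(C/\eta^2)$. Since $1/(2r)<1$, the entropy integral is at most $Ch^{-1/(2r)}$, as required.

*Case $r=0$.* Let $\mathrm{ev}_z$ denote evaluation at $z\in\mathcal Z$. Lemma 1 gives $\|\mathrm{ev}_z-\mathrm{ev}_{z'}\|_h\le Ch^\nu\min\{1,\|z-z'\|/h\}$. Lemma 1 and Dudley's inequality on $\mathcal Z$ then yield
$$\|\mathrm{ev}_z\|_h\le Ch^\nu,\qquad\mathbb E\|G\|_\infty\le Ch^\nu\sqrt{\log(e/h)/T}=Ch^{\nu+1/2}\sqrt{E_0(h)/T}.\tag{12}$$
The required bound follows because $\|G\|_{\Gamma_0}\le\|G\|_\infty$.

Finally, every $\Lambda_{z,k}G$ has standard deviation at most $\varsigma=Ch^{\nu+1/2}/\sqrt T$. By Gaussian concentration [14], $\|G\|_{\Gamma_r}\le\mathbb E\|G\|_{\Gamma_r}+\varsigma\sqrt{2t}$ with probability at least $1-e^{-t}$. ∎

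*Proof of Lemma 3.* The bumps have disjoint supports, and their derivatives of order $l$ are at most $Ch^{-l}$. Hence $\|v_\beta\|^2_{H^l(\mathbb R^d)}\le CVh^{-2l}\|\beta\|^2$ for $l=0$ and $l=\lceil s\rceil$. Hölder's inequality on the Fourier side gives the same bound for $l=s$. Restricting to $\mathcal Z$ proves the first claim.

Each box contains at most $2^dDV$ sites, and $h^{-2\nu-d}\le D$. Thus $\|v_\beta\|_{\bar h}^2\le CDV\|\beta\|^2$, which proves the second claim.

For every functional $\Lambda$ and $g\sim\Pi_{\bar h}$, the second claim and (2) give
$$\sum_j(b\,\Lambda\psi_{P_j})^2=\sup_{\|\beta\|\le1}\big(\Lambda(b\,v_\beta)\big)^2\le\|\Lambda\|_{\bar h}^2=\operatorname{Var}(\Lambda g).$$
So the posterior covariance minus the covariance of $b\sum_j\gamma_j\psi_{P_j}$ is positive semidefinite. Let $G'$ be an independent Gaussian vector with this difference as its covariance and with the posterior mean. This proves the third claim. ∎
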